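# Distributional Balancing over Long Horizons: Efficiency and Minimax Rates for Dynamic Treatment Regimes in Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what outcome-free distributional balancing can achieve for a treatment regime lasting $T$ periods, where $T$ may be so large that none of the $n$ sampled units follows the regime throughout. We assume a Markov model with overlap in each period, state densities bounded below, and bounded value functions in a known symmetric convex class. Neither the propensity scores nor the transitions need be smooth.

Suppose first that the transition densities are bounded and the value functions have smoothness $s\in(d/2,d)$ on $[0,1]^d$. Then non-negative balancing weights have error $O(n^{-1/2})$, with a constant free of $T$, for all $T\le n^{s/d-1/2}$. No estimator improves this exponent, and for fixed $T$ the weights attain the semiparametric efficiency bound.

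For arbitrary transitions, we bound the required sample size from above and below by the probability of the regions where functions in the class nearly peak. The two bounds differ by an entropy term and a logarithmic rescaling of the horizon. For affine, Hölder and sufficiently smooth Sobolev classes we obtain the exact minimax rate when $T\ge3\log_2n$ and the rate is at most a small multiple of $(\log n)^{-1/2}$. For affine value functions on the cube it is $(T^d/n)^{1/2}$. These rates cannot be improved even in sequentially randomised trials whose efficiency bound is at most 16.

## 1 Introduction

Weighting is most fragile when treatment is assigned repeatedly. The inverse probability weight for a dynamic regime is a product over periods (Robins et al., 2000), and its variance typically grows exponentially with the horizon. If treatment is decided by fair coins for $2\log_2n$ periods, then with probability at least $1-1/n$ nobody in the sample follows the regime to the end.

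For a single period, Zhang, Chen and Park (2026) show that weights minimising a sliced distance between covariate distributions give an efficient estimator. They fit no outcome model, and they require somewhat more than $d/2$ derivatives of the outcome regression and the inverse propensity score. They name dynamic regimes as a setting that their notion of balance does not cover. It is also the setting where balancing has most to gain over inverse probability weighting. We therefore ask:

> *Over how many periods can outcome-free weights remain $\sqrt n$-consistent, or consistent at all, and could any other estimator last longer?*

We answer this in the Markov model of Section 2.1. The only structural restriction is that the value functions, which are the longitudinal outcome regressions, belong to the class being balanced. There are four contributions.

- **(a) Methodology.** We give two forward recursions. *Pooled balancing* moves the current weighted sample onto the units that follow the regime in the current period, using non-negative weights. *Unitwise balancing* does this for each unit separately and permits extrapolation of order $1/T$.

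- **(b) The $\sqrt n$ horizon.** With bounded transition densities and smoothness $s\in(d/2,d)$, pooled balancing has error of order at most $n^{-1/2}+Tn^{-s/d}$, and it is efficient for fixed $T$. No estimator improves the second term by a power of $n$ while that term is below one (Theorem 1). For $T=n^a$ with $a<1/2$, the familiar smoothness threshold $d/2$ thus becomes $d(1/2+a)$.

- **(c) Arbitrary transitions.** For every compact symmetric convex class, one geometric quantity bounds the required sample size on both sides, up to an entropy term and a factor $\log^2n$ in the horizon (Theorem 2). For five standard classes, unitwise balancing is minimax up to constants from logarithmic horizons until shortly before consistency is lost (Theorem 3). The cost of the horizon is polynomial, and its exponent depends on the shape of the state space.

- **(d) A limit of efficiency theory.** The lower bounds for these five classes hold with known propensity scores and a bounded efficiency bound. Neither condition can replace bounded transition densities in (b).

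Section 2 gives the model and earlier work, Section 3 the weights, and Section 4 the results. Section 5 discusses what remains open. All proofs are in the appendices.

## 2 Preliminary

### 2.1 Setup

We observe $n\ge3$ independent copies of $(X_1,A_1,Y_1,\dots,X_T,A_T,Y_T)$. The state $X_t$ lies in a compact metric space $\mathcal X$ with a reference probability measure $\nu$. The outcome is $Y_t\in[0,1]$. A deterministic regime is fixed, and $A_t=1$ means that the treatment in period $t$ is the one it prescribes at $X_t$. We call such a unit a *follower* in period $t$, whatever it did earlier.

**Assumption 1 (Markov Property).** Given the past, $A_t$ is Bernoulli with mean $e_t(X_t)$, and the law of $(Y_t,X_{t+1})$ depends only on $(t,X_t,A_t)$.

Define the value functions and the estimand by $Q_{T+1}=0$ and

$$
Q_t(x)=\mathbb E\{Y_t+Q_{t+1}(X_{t+1})\mid X_t=x,A_t=1\},\qquad \psi=\mathbb E\,Q_1(X_1).
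$$

Under consistency and sequential ignorability, $\psi$ is the expected total outcome under the regime (Robins, 1986). A single final outcome is the case $Y_1=\dots=Y_{T-1}=0$. Let $P_t$ be the observed law of $X_t$, and $P_t^*$ its law under the regime.

**Assumption 2 (Overlap and Coverage).** For fixed $\eta\in(0,1/3]$ and $c_0\in(0,1/4]$, we have $e_t\ge\eta$ and $P_t\ge c_0\nu$ for all $t$.

Let $\mathcal F$ be a compact, convex, symmetric set of continuous functions bounded by one, with $1\in\mathcal F$. It defines the integral probability metric $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}\mu(f)$, where $\mu(f)=\int f\,d\mu$. Let $H(y)$ be the logarithm of its covering number at radius $y$ in the supremum norm.

**Assumption 3 (Value Functions).** $Q_t\in\mathcal F$ for all $t$. In particular, $0\le Q_t\le1$.

A *Hölder* or *Sobolev class* of order $s$ is $\{f:\|f\|\le R,\ \|f\|_\infty\le1\}$. Here the norm is that of $C^s$ or $\mathcal W^{s,2}$, and $R\ge\|1\|$ is fixed. For integer $s$, the space $C^s$ has Lipschitz derivatives of order $s-1$. The *affine class* consists of the affine functions bounded by one.

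The last assumption is used only in Theorem 1.

**Assumption 4 (Bounded Transition Densities).** For a fixed $\Lambda\ge2$, the law of $X_1$ and every law of $X_{t+1}$ given $X_t=x,A_t=1$ have $\nu$-densities at most $\Lambda$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3, and $\mathcal P_\Lambda$ the subset satisfying Assumption 4. The *risk* of an estimator is its root mean squared error after truncation to $[0,1]$. We write $\mathcal R(\cdot)$ for the minimax risk over all estimators, including those that model outcomes. Positive constants $c,C$ may depend on the fixed quantities above, but never on $n$ or $T$.

Put $\xi_t=Y_t+Q_{t+1}(X_{t+1})-Q_t(X_t)$ and $\sigma_t^2(x)=\mathbb E(\xi_t^2\mid X_t=x,A_t=1)$. The oracle weights are

$$
W_0=1,\qquad W_t=A_t\,\omega_t(X_t),\qquad \omega_t=\frac1{e_t}\frac{dP_t^*}{dP_t}.
$$

Kallus and Uehara (2020) show that the efficiency bound for $\psi$ in the nonparametric Markov model is

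$$
\sigma^2_{\rm eff}=\operatorname{Var}Q_1(X_1)+\sum_{t=1}^T\mathbb E\{W_t^2\sigma_t^2(X_t)\}.
$$

### 2.2 Longitudinal Weights and Existing Approaches

Balancing weights for time-varying treatments were proposed by Imai and Ratkovic (2015), Zhou and Wodtke (2020), and Kallus and Santacatterina (2021). The recursion that balances each period against the previous weights is due to Viviano and Bradic (2021), who use linear outcome models. Rutgers and Singh (2026) relate it to recursive Riesz regression. Efficiency of balancing without augmentation was proved for one period by Hirshberg et al. (2019), and for a time-homogeneous discounted model by Wang, Qi and Wong (2023).

In off-policy evaluation, marginal density ratios avoid products of propensity scores (Liu et al., 2018; Kallus and Uehara, 2020). Nearly horizon-free bounds are known for finite state spaces (Ren et al., 2021). Nonparametric guarantees usually need either a model for the density ratios or *Bellman completeness*, meaning that the conditional expectation operator preserves the function class; see Wang, Qi and Wong (2024). We assume neither.

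Without such conditions, there are classes and designs that need a sample exponential in the horizon (Wang, Foster and Kakade, 2021). Bounded density ratios do not remove the obstruction, even with whole trajectories (Foster et al., 2022; Jia et al., 2024). Under a condition close to Assumption 4, Xie and Jiang (2021) obtain the rate $n^{-1/4}$ for finite classes, with polynomial dependence on the horizon.

Those lower bounds construct a hard class or design. Ours take the class and the reference measure as given, and are matched by an estimator. We know of no earlier derivation of the joint rates in $(n,T)$ in Theorems 1 and 3.

## 3 Methodology

### 3.1 The Sequential Balancing Framework

Let $\mathcal G_t$ be generated by the data of all units up to and including $A_t$. Start from $w_{0i}=1/n$. For $t\ge1$, let $w_t$ be a bounded $\mathcal G_t$-measurable vector that vanishes outside the followers in period $t$. The estimator is

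$$
\widehat\psi=\sum_{t=1}^T\sum_{i=1}^nw_{ti}Y_{ti}.
$$

**Lemma 1.** *Suppose Assumptions 1 and 3 hold.*

*(a) We have $\widehat\psi-\psi=M_0+\sum_{t=1}^T(B_t+M_t)$, where*

$$
M_0=\frac1n\sum_iQ_1(X_{1i})-\psi,\qquad B_t=\sum_i(w_{ti}-w_{t-1,i})Q_t(X_{ti}),\qquad M_t=\sum_iw_{ti}\xi_{ti}.
$$

*The $M_t$ are martingale differences, and $\mathbb E(M_t^2\mid\mathcal G_t)=\sum_iw_{ti}^2\sigma_t^2(X_{ti})$ for $t\ge1$.*

*(b) With $\phi(u)=3u-u^2$,*

$$
\sigma_t^2(x)\le\phi(Q_t(x))-\mathbb E\{\phi(Q_{t+1}(X_{t+1}))\mid X_t=x,A_t=1\}.
$$

Part (a) identifies the balancing condition: $w_t$ and $w_{t-1}$ should induce the same distribution of the current state. Part (b) is a form of the total variance argument of Azar et al. (2013). It makes the variances telescope.

### 3.2 Estimation

**Pooled balancing.** Fix $\Gamma\ge8\Lambda/(\eta c_0)$. For $t=1,\dots,T$, let $w_t$ minimise

$$
\Big\|\sum_i(w_i-w_{t-1,i})\delta_{X_{ti}}\Big\|_{\mathcal F}^2+T^{-2}\|w\|_2^2
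\quad\text{subject to}\quad 0\le w_i\le\frac{\Gamma A_{ti}}n,\quad\sum_iw_i\le1. \tag{1}
$$

The upper bound on the weights is borrowed from kernel mean matching (Huang et al., 2007). Call the estimator $\widehat\psi_{\rm pool}$. Under Assumption 4, any feasible $w_t$ produces a next-period target with mean density at most $\Lambda$. Earlier errors therefore cannot make the next problem harder.

**Unitwise balancing.** Without Assumption 4, the target may concentrate near a point that the followers do not surround, so we allow some extrapolation. For each $t$ and $i$, let $(K_{t,ij})_{j\le n}$ be the minimiser, of least Euclidean norm, of

$$
T^2\Big\|\sum_jk_j\delta_{X_{tj}}-\delta_{X_{ti}}\Big\|_{\mathcal F}^2+\|k\|_\infty
\quad\text{subject to}\quad\|k\|_1\le1+\frac1T,\quad k_j=0\text{ if }A_{tj}=0. \tag{2}
$$

Set $w_{tj}=\sum_iw_{t-1,i}K_{t,ij}$, and call the estimator $\widehat\psi_{\rm unit}$. Let $J_t$ be the largest optimal value of (2) over $i$. This procedure needs no knowledge of $\nu$, $\eta$ or $c_0$.

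The stability of averaging schemes goes back to Gordon (1995). An extrapolation budget of $1+1/T$ appears in Zanette et al. (2019), for linear value iteration with a simulator. Our lower bounds show that a scheme with this budget is statistically optimal.

Both (1) and (2) are convex programs that use only states and treatments.

## 4 Theory

### 4.1 $\sqrt n$-consistency and Asymptotic Normality

Write $b_n=n^{-s/d}+(\log n)/n$.

**Theorem 1.** *Let $\nu$ be uniform on $\mathcal X=[0,1]^d$, and let $\mathcal F$ be a Hölder or Sobolev class of order $s>d/2$.*

*(a) For all $n$ and $T$, and every law in $\mathcal P_\Lambda$, the risk of $\widehat\psi_{\rm pool}$ is at most $C(n^{-1/2}+Tb_n)$.*

*(b) Fix $T$ and a law in $\mathcal P_\Lambda$. Then $n^{-1}\sum_i(nw_{ti}-W_{ti})^2\xrightarrow{p}0$ for each $t$, and*

$$
\sqrt n(\widehat\psi_{\rm pool}-\psi)\xrightarrow{d}\mathcal N(0,\sigma_{\rm eff}^2).
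$$

*(c) For every $\zeta>0$ there is $c_\zeta>0$ such that, for all $n$ and $T$,*

$$
\mathcal R(\mathcal P_\Lambda)\ge c_\zeta\min\{1,\ n^{-1/2}+Tn^{-s/d-\zeta}\}.
$$

For $d/2<s<d$ and $T\asymp n^a$, uniform $\sqrt n$-consistency is therefore possible exactly when $a\le s/d-1/2$. Throughout that range it is achieved by non-negative outcome-free weights. Part (b) needs neither a smooth propensity score nor a vanishing ridge penalty.

**Remark 1.** The proofs are unchanged if the norm in (1) is replaced by an equivalent one. For the Sobolev class of order $(d+1)/2$, one may use the maximum mean discrepancy with kernel $1+\|x\|+\|y\|-\|x-y\|$. Between probability measures, its square is a multiple of the sliced $L^2$ discrepancy of Zhang, Chen and Park (2026). Thus, for $d\ge2$, sequential sliced $L^2$ balancing is $\sqrt n$-consistent on $\mathcal P_\Lambda$ for all $T\le n^{1/(2d)}$.

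### 4.2 Minimax Rates for Arbitrary Transitions

For $\epsilon,\delta\in(0,1)$, an *$(\epsilon,\delta)$-cap* is a set

$$
\{x:f(x)\ge(1-\delta)\max f\},\qquad f\in\mathcal F,\quad f\ge0,\quad\max f\ge\epsilon.
$$

Scaling $f$ down does not change its cap, so we may always take $\max f=\epsilon$. Let $v(\epsilon,\delta)$ be the infimum of the $\nu$-measures of these sets. For the affine class, caps are the extreme tails of one-dimensional projections of the state.

**Theorem 2.** *Let $\mathcal F$ and $\nu$ be as in Section 2.1, and let $0<\epsilon\le1/3$.*

*(a) Suppose there are $N$ sets, each of $\nu$-measure at least $v$, such that every $(\epsilon,1/(4T))$-cap contains one of them. Then, on $\mathcal P$, the risk of $\widehat\psi_{\rm unit}$ is at most*

$$
C\{\epsilon+(nv)^{-1/2}\}+(TN)^{1/2}e^{-cnv}.
$$

*In particular, the risk is at most $C\epsilon$ if*

$$
n\,v\Big(\epsilon,\frac1{8T}\Big)\ge C\Big\{\epsilon^{-2}+\log T+H\Big(\frac{\epsilon}{16T}\Big)\Big\}.
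$$

*(b) Conversely, if $n\,v(\epsilon,\delta)\le\epsilon^{-2}$ and $T\ge C\delta^{-1}\log^2n$, then $\mathcal R(\mathcal P)\ge c\epsilon$.*

Informally, accuracy $\epsilon$ over $T$ periods requires about $\epsilon^{-2}$ observations in the top $1/T$ of every peak of height $\epsilon$.

For standard classes both gaps can be closed. In each row below, $\nu$ is uniform and $v(\epsilon,\delta)$ is of order $\epsilon^\gamma\delta^\kappa$ for small $\epsilon$ and $\delta$. Put $r_{n,T}=(T^\kappa/n)^{1/(2+\gamma)}$.

| State space | Class | $\kappa$ | $\gamma$ | $r_{n,T}$ |
|---|---|---|---|---|
| Cube $[0,1]^d$ | affine | $d$ | $0$ | $(T^d/n)^{1/2}$ |
| Unit ball in $\mathbb R^d$ | affine | $(d+1)/2$ | $0$ | $(T^{(d+1)/2}/n)^{1/2}$ |
| Cube | Hölder, $s>0$ | $d/\min(s,1)$ | $d/s$ | $(T^\kappa/n)^{s/(2s+d)}$ |
| Torus $\mathbb R^d/\mathbb Z^d$ | Hölder, $s>0$ | $d/\min(s,2)$ | $d/s$ | $(T^\kappa/n)^{s/(2s+d)}$ |
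| Cube | Sobolev, $s>d/2+1$ | $d$ | $d/(s-d/2)$ | $(T^d/n)^{1/2-d/(4s)}$ |

Let $\mathcal P_{\rm trial}\subset\mathcal P$ consist of the laws with $e_t\equiv1/2$ and $dP_t^*/dP_t\le4$ for all $t$, and with $\sigma_{\rm eff}^2\le16$.

**Theorem 3.** *The following hold in each row of the table.*

*(a) If $r_{n,T}\le c/\sqrt{\log n}$, the risk of $\widehat\psi_{\rm unit}$ on $\mathcal P$ is at most $Cr_{n,T}$. The risk tends to zero uniformly whenever $T^\kappa\log n=o(n)$.*

*(b) If $T\ge3\log_2n$, then*

$$
\mathcal R(\mathcal P)\ge\mathcal R(\mathcal P_{\rm trial})\ge c\min(1,r_{n,T}).
$$

*In the two affine rows, $T\ge4$ suffices.*

The longest horizon that allows uniformly consistent estimation is thus $n^{1/\kappa}$, up to a logarithmic factor. On the cube it is $n^{1/d}$ for Lipschitz value functions, and further smoothness does not extend it. Even a correctly specified linear model has the same limit.

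The efficiency bound gives no warning of this. On $\mathcal P_{\rm trial}$ it suggests a standard error of at most $4/\sqrt n$ at every horizon. Yet no estimator is uniformly consistent there along sequences with $T^\kappa\ge n$.

### 4.3 Design-based Inference

The optimal values of (2) certify the accuracy of the weights before any outcome is seen.

**Lemma 2.** *Under Assumptions 1 and 3 alone, for every $r\in(0,1]$,*

$$
\mathbb E\big\{(\widehat\psi_{\rm unit}-\psi)^2\,\mathbf 1(\max_tJ_t\le r^2)\big\}\le(12r+n^{-1/2})^2.
$$

Fix $r$ in advance. Report $\widehat\psi_{\rm unit}\pm(12r+n^{-1/2})/\sqrt\alpha$ if $\max_tJ_t\le r^2$, and report $[0,1]$ otherwise. By Markov's inequality, this conservative interval has coverage at least $1-\alpha$ for every $n$ and $T$.

## 5 Discussion

In the model studied here, outcome-free balancing matches every other estimator over the ranges where our bounds meet. The results also separate two notions of overlap. Bounded marginal density ratios control the efficiency bound, but do not by themselves give uniform $\sqrt n$-consistency over long horizons. Bounded transition densities do, for smooth value functions and up to the horizon in Theorem 1.

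Several questions remain open. Theorem 1(b) is for fixed $T$, and we have not proved a limit law for growing horizons. Parts (a) and (c) of that theorem do not match when $s>d$. Our lower bounds use outcomes in several periods, and those in Section 4.2 use laws with atoms and irregular transitions. Smooth transitions may permit faster rates. Finally, we have not optimised the cost of solving (1) and (2).

## Appendix A: Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

We have

$$
B_t+M_t=\sum_iw_{ti}\{Y_{ti}+Q_{t+1}(X_{t+1,i})\}-\sum_iw_{t-1,i}Q_t(X_{ti}),
$$

and this telescopes. Given $\mathcal G_t$, the $\xi_{ti}$ of the followers are independent and centred. This proves (a).

For $y,q\in[0,1]$ we have $(y+q)^2\le3y+q^2$. Hence, conditionally on $X_t=x$ and $A_t=1$,

$$
\sigma_t^2(x)\le3\,\mathbb EY_t+\mathbb EQ_{t+1}^2-Q_t(x)^2.
$$

Substituting $\mathbb EY_t=Q_t(x)-\mathbb EQ_{t+1}$ proves (b). ∎

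### A.2 A Balancing Lemma

We work in the setting of Theorem 1. Fix $t$ and drop it from $X_{ti}$ and $A_{ti}$. Let $\mathcal G_0$ be trivial. Let $\vartheta:\mathcal X\to[0,1]$ be a $\mathcal G_{t-1}$-measurable function, and let $\omega:\mathcal X\to[0,\Gamma]$ be deterministic. Put

$$
\widehat P=\sum_iw_{t-1,i}\vartheta(X_i)\delta_{X_i},\qquad
\widehat\mu=\frac1n\sum_iA_i\omega(X_i)\delta_{X_i},\qquad\mu=\mathbb E\widehat\mu.
$$

**Lemma 3.** *Suppose $\mathbb E(\widehat P\mid\mathcal G_{t-1})\le\mu$, and let $\alpha\in(0,1]$. With probability at least $1-n^{-3}$ there is a vector $u$ such that*

$$
0\le u_i\le\frac{(1+\alpha)^2A_i\omega(X_i)}n,\qquad\sum_iu_i\le\widehat P(\mathcal X),\qquad
\Big\|\sum_iu_i\delta_{X_i}-\widehat P\Big\|_{\mathcal F}\le C_\alpha b_n.
$$

*Proof. Step 1: level sets.* Fix a set $S$. Both $\widehat P(S)$, conditionally on $\mathcal G_{t-1}$, and $\widehat\mu(S)$, unconditionally, are sums of independent terms in $[0,\Gamma/n]$. Bernstein's inequality compares each with $\mu(S)$. With probability at least $1-2e^{-z}$,

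$$
\widehat P(S)\le(1+\alpha)\widehat\mu(S)+C_\alpha z/n. \tag{3}
$$

Both classes satisfy $H(y)\le Cy^{-d/s}$ (Kolmogorov and Tikhomirov, 1959; Birman and Solomjak, 1967). For each dyadic $y'\in[1/(2n),2]$, take an $\alpha y'/2$-net of $\{f-q:f\in\mathcal F,|q|\le4\}$. Apply (3) to the sets $\{h>0\}$ for $h$ in this net, with $z=C_\alpha(y'^{-d/s}+\log n)$. All these inequalities hold together with probability at least $1-n^{-3}$. We work on that event.

Let $f\in\mathcal F$, $|q|\le1$ and $y\in[1/n,2]$. Choose a dyadic $y'\le y<2y'$, and a net element $h$ within $\alpha y/2$ of $f-q-(1+\alpha/2)y$. Then

$$
\{f-q>(1+\alpha)y\}\subset\{h>0\}\subset\{f-q>y\},
$$

so that

$$
\widehat P\{f-q>(1+\alpha)y\}\le(1+\alpha)\widehat\mu\{f-q>y\}+C_\alpha(y^{-d/s}+\log n)/n.
$$

Integrate over $y$ from $y_0=\max(n^{-s/d},n^{-1})$ to $2$, and bound the left side by one below $y_0$. Writing $\bar\mu=(1+\alpha)^2\widehat\mu$, we obtain

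$$
\widehat P((f-q)_+)\le\bar\mu((f-q)_+)+C_\alpha b_n. \tag{4}
$$

*Step 2: duality.* Let $m=\widehat P(\mathcal X)$, and let $U$ be the compact convex set defined by the first two constraints of the lemma. Given $f$, fill the coordinates of $u$ to their upper bounds in decreasing order of $f(X_i)$. Stop when the total reaches $m$ or every coordinate is full. Let $q$ be the last level used in the first case, and $-1$ in the second; if $m=0$, take $q=1$. In each case,

$$
\sum_iu_if(X_i)\ge qm+\bar\mu((f-q)_+).
$$

Also $\widehat P(f)\le qm+\widehat P((f-q)_+)$. Hence (4) gives

$$
\max_{f\in\mathcal F}\min_{u\in U}\Big\{\widehat P(f)-\sum_iu_if(X_i)\Big\}\le C_\alpha b_n.
$$

The minimax theorem exchanges the maximum and the minimum. ∎

### A.3 Proof of Theorem 1(a)

We may assume $Tb_n\le1$. Let $\Gamma_0=\Lambda/(\eta c_0)$, and let $D_t$ be the norm in (1) evaluated at $w_t$.

Apply Lemma 3 with $\vartheta=1$, $\omega=\Gamma_0$ and $\alpha=1$. Its hypothesis holds because $\mathbb E(\widehat P\mid\mathcal G_{t-1})\le\Lambda\nu\le\mu$. The resulting $u$ is feasible in (1), and $\|u\|_2^2\le\Gamma/n$. Since $D_t\le2$ always,

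$$
\mathbb ED_t^2\le Cb_n^2+\frac{\Gamma}{nT^2}+4n^{-3}.
$$

Thus $\sum_t(\mathbb ED_t^2)^{1/2}\le C(Tb_n+n^{-1/2})$. This bounds the bias terms, because $|B_t|\le D_t$.

Both function spaces are algebras, so $\phi\circ Q_t\in C\mathcal F$. By Lemma 1(b), followed by telescoping,

$$
\begin{aligned}
\sum_{t\ge1}\mathbb EM_t^2&\le\frac\Gamma n\sum_t\mathbb E\sum_iw_{ti}\{\phi(Q_t(X_{ti}))-\phi(Q_{t+1}(X_{t+1,i}))\}\\
&\le\frac\Gamma n\Big(2+C\sum_t\mathbb ED_t\Big)\le\frac Cn.
\end{aligned}
$$

Finally, $\mathbb EM_0^2\le1/n$. ∎

### A.4 Proof of Theorem 1(b)

Write $\|z\|_n^2=n^{-1}\sum_iz_i^2$. We have $\omega_t\le\Gamma_0$, and for bounded $h$,

$$
\mathbb E\{W_{t-1}h(X_t)\}=P_t^*(h)=\mathbb E\{W_th(X_t)\}. \tag{5}
$$

We show by induction that $\|nw_t-W_t\|_n=o_p(1)$ and $nD_t^2=o_p(1)$. The first claim is trivial at $t=0$.

Let $p^*$ be the density of $P_t^*$. Let $p_n$ be the density of $\mathbb E(\sum_iw_{t-1,i}\delta_{X_{ti}}\mid\mathcal G_{t-1})$, which is a weighted sum of transition densities. By the induction hypothesis, replacing $w_{t-1}$ by $W_{t-1}/n$ changes $p_n$ by $o_p(1)$ in $L^1(\nu)$. After this replacement it is an average of independent bounded functions with mean $p^*$. Hence $\|p_n-p^*\|_{L^1}=o_p(1)$.

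Put $\vartheta=\min(1,p^*/p_n)$, with $\vartheta=1$ where $p_n=0$. We apply Lemma 3 twice.

- With $(\vartheta,\omega_t,\alpha)$, it gives $u'\le(1+\alpha)^2W_t/n$.
- With $(1-\vartheta,\Gamma_0,1)$, it gives $u''\le4\Gamma_0/n$. The mass of this second target has conditional mean $\int(p_n-p^*)_+\,d\nu=o_p(1)$, so $\|nu''\|_n=o_p(1)$.

The sum $u'+u''$ is feasible in (1), and its imbalance is $O(b_n)=o(n^{-1/2})$. Therefore

$$
nD_t^2+T^{-2}\|nw_t\|_n^2\le T^{-2}(1+\alpha)^4\,\mathbb EW_t^2+o_p(1). \tag{6}
$$

In particular, $D_t=o_p(1)$. By (5) and the induction hypothesis, $\sum_iw_{ti}h(X_{ti})\xrightarrow{p}\mathbb E\{W_th(X_t)\}$ for every smooth $h$. Since $0\le nw_t\le\Gamma$, approximation in $L^1(P_t)$ extends this to $h=\omega_t$. It follows that

$$
\|nw_t\|_n^2=\|nw_t-W_t\|_n^2+\mathbb EW_t^2+o_p(1).
$$

Substitute this in (6). As $\alpha$ is arbitrary, the induction is complete.

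Now $B_t=o_p(n^{-1/2})$. The conditional variance formula in Lemma 1 gives $M_t=n^{-1}\sum_iW_{ti}\xi_{ti}+o_p(n^{-1/2})$. Hence $\widehat\psi_{\rm pool}$ is asymptotically linear with influence function $Q_1(X_1)-\psi+\sum_tW_t\xi_t$, whose variance is $\sigma_{\rm eff}^2$. ∎

### A.5 Proof of Theorem 1(c)

Estimating the mean of a Bernoulli $Y_1$ gives the bound $cn^{-1/2}$. This also covers bounded $n$, so let $n$ be large. We match moments, a method of Lepski et al. (1999) that Zeng et al. (2024) applied to treatment effects with discrete covariates.

Let $h=1/\lceil n^{1/d+\zeta/s}\rceil$ and $T'=\min(T,\lfloor h^{-s}\rfloor)$. Divide the cube into cells of side $h$. Let $\chi$ equal $1$ on one half of each cell and $-1$ on the other. In every cell, let $\varphi$ be a rescaled copy of a fixed non-zero smooth bump with values in $[0,1]$, supported inside the half where $\chi=1$.

The periods are independent, and $Y_t=0$ when $A_t=0$. After period $T'$, states are uniform, treatments are fair coins and outcomes vanish. For $t\le T'$, let $z_t$ be a function that is constant on each cell, with values in $[-1/2,1/2]$. Give $(X_t,A_t)$ the density $1/2$ on $A_t=0$ and $(1+z_t\chi)/2$ on $A_t=1$. For a follower, let $Y_t$ be Bernoulli with mean

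$$
\frac1{4T'}+\frac{c_1h^s\varphi}{1+z_t}.
$$

The state density lies in $[3/4,5/4]$, and $e_t\ge1/3$. For small $c_1$, each $Q_t$ is a constant in $[0,1/2]$ plus a sum of disjoint bumps that belongs to $\mathcal F/2$. Indeed, derivatives of order $j$ of that sum are $O(c_1h^{s-j})$, and fractional orders follow by interpolation. These laws therefore lie in $\mathcal P_\Lambda$. Moreover,

$$
\psi=\frac14+c_2h^{s+d}\sum_{t\le T'}\sum_{\rm cells}\frac{1+z_t/2}{1+z_t}
$$

for a constant $c_2>0$.

The function $(1+z/2)/(1+z)$ is not a polynomial. By the Hahn–Banach theorem, for any $k$ there are two probability measures on $[-1/2,1/2]$ that share their first $k$ moments and give this function different means. Define two priors by drawing all the cell values independently from one measure or from the other. The prior means of $\psi$ differ by $c_kT'h^s$. Its prior standard deviations are $O(h^s\sqrt{T'h^d})$, which is of smaller order.

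Each cell has probability $h^d$ under every law, and the density of one observation $(X_t,A_t,Y_t)$ is affine in the cell value. The two mixtures therefore agree on the event that no cell receives more than $k$ observations in any period $t\le T'$. The complement has probability at most

$$
T'h^{-d}(nh^d)^{k+1}\le h^{-s-d}\,n^{-(k+1)\zeta d/s}.
$$

This tends to zero when $k$ is a large enough constant. Every estimator thus has risk at least $c_\zeta T'h^s$ at some law, and $T'h^s\asymp\min(1,Tn^{-s/d-\zeta})$. ∎

## Appendix B: Proofs of Lemma 2 and Theorem 2

### B.1 Proof of Lemma 2

Define $\bar w_0=w_0$ and $\bar w_{tj}=\sum_i\bar w_{t-1,i}|K_{t,ij}|$. Then $|w_t|\le\bar w_t$ and $\sum_j\bar w_{tj}\le(1+1/T)^t\le e$.

Let $I_0=1$, and let $I_t$ indicate that $J_1,\dots,J_t\le r^2$. This variable is $\mathcal G_t$-measurable. When $I_t=1$, each row of $K_t$ has imbalance at most $r/T$ and entries at most $r^2$ in absolute value. Hence $|B_t|\le er/T$ and $\bar w_{tj}\le er^2$.

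Suppose $I_t=1$, fix $i$, and put $q=Q_t(X_{ti})$. The tangent line $\ell(u)=q^2+(3-2q)u$ satisfies $0\le\phi\le\ell\le3$ on $[0,1]$, and $\ell\circ Q_t\in3\mathcal F$. Since $1\in\mathcal F$, we also have $\sum_j(|K_{t,ij}|-K_{t,ij})\le2/T$. Therefore

$$
\sum_j|K_{t,ij}|\,\phi(Q_t(X_{tj}))\le\sum_jK_{t,ij}\,\ell(Q_t(X_{tj}))+\frac6T\le\phi(q)+\frac9T. \tag{7}
$$

Let $S_t=\mathbb E\{I_t\sum_j\bar w_{tj}\phi(Q_{t+1}(X_{t+1,j}))\}$, so that $S_0\le2$ and $S_T=0$. Lemma 1(b), inequality (7) and $I_t\le I_{t-1}$ give

$$
\mathbb E\Big\{I_t\sum_j\bar w_{tj}\sigma_t^2(X_{tj})\Big\}\le S_{t-1}-S_t+\frac{9e}T.
$$

Summing over $t$, we get $\mathbb E(\sum_{t\ge1}I_tM_t)^2\le er^2(2+9e)\le81r^2$. On $\{I_T=1\}$, the error is at most $|M_0|+er+|\sum_{t\ge1}I_tM_t|$. The triangle inequality in $L^2$ finishes the proof. ∎

### B.2 Proof of Theorem 2(a)

Put $\delta=1/(4T)$ and $m=\eta c_0nv/2$. By Chernoff's bound, outside an event of probability $TNe^{-m/4}$, each of the $N$ sets contains at least $m$ followers in every period. The same is then true of every $(\epsilon,\delta)$-cap.

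Fix $t$, $i$ and $f\in\mathcal F$. Let $a=\|f\|_\infty$, and choose a sign $\varsigma$ with $\max(\varsigma f)=a$. The function $(\varsigma f+a+3\epsilon)/3$ is non-negative, belongs to $\mathcal F$, and has maximum at least $\epsilon$. On its cap,

$$
\varsigma f\ge(1-2\delta)a-3\delta\epsilon.
$$

Spread the weight $\varsigma(1+4\delta)$ equally over the followers in this cap. The resulting $k$ is feasible in (2), and $\|k\|_\infty\le2/m$. Since $(1+4\delta)(1-2\delta)\ge1$,

$$
\sum_jk_jf(X_{tj})\ge a-6\delta\epsilon\ge f(X_{ti})-\frac{3\epsilon}{2T}.
$$

By the minimax theorem, one feasible $k$ with $\|k\|_\infty\le2/m$ satisfies the outer inequality for all $f\in\mathcal F$. Thus $J_t\le r^2$ for every $t$, where $r^2=9\epsilon^2/4+2/m$. If $r\le1$, Lemma 2 gives the stated bound. If $r>1$, the bound is trivial.

For the last assertion, take an $\epsilon\delta/2$-net inside $\{f\in\mathcal F:f\ge0,\ \max f=\epsilon\}$, with $\log N\le H(\epsilon\delta/4)$. Every $(\epsilon,\delta)$-cap contains the $(\epsilon,\delta/2)$-cap of a net element. We may therefore take $v=v(\epsilon,\delta/2)$. ∎

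### B.3 Two Laws That Differ Only on Caps

The following construction amplifies a small difference in outcomes near a peak into a large difference in value. It is used for both remaining lower bounds.

Take $f\in\mathcal F$ with $f\ge0$ and $\max f=f(x^*)=a>0$. Put $g=f/a$. Choose $0=\theta_0<\theta_1<\dots<\theta_k=1$, and let $\Delta_j=\theta_j-\theta_{j-1}$.

Let $X_1\sim\nu$, and let all treatments be fair coins. A non-follower has outcome zero and is *reset*: its next state is an independent draw from a specified law. In an *idle* period, a follower has outcome zero and keeps its state.

There are $k$ *active* periods, labelled $k,k-1,\dots,1$ in order of time. The last is period $T$, and any periods between them are idle. In active period $j$, a follower at $x$ has a Bernoulli outcome with mean

$$
\frac{\Delta_j}4\pm\frac a8\{\theta_jg(x)-\theta_{j-1}\}_+ .
$$

The sign distinguishes the two laws. If $j\ge2$, the follower independently moves to a state $X'$ with

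$$
\mathbb E\,g(X')=\min\{1,\theta_jg(x)/\theta_{j-1}\}. \tag{8}
$$

This can always be arranged by jumping to $x^*$ with a suitable probability.

Backward induction shows that the value function in active period $j$, and in the idle periods just before it, is

$$
\theta_j(1/4\pm f/8)\in\mathcal F.
$$

The two outcome laws in active period $j$ coincide unless $g(x)>\theta_{j-1}/\theta_j$. Let $\pi_j$ be the probability of this event. The two Bernoulli means lie in $[\Delta_j/8,3\Delta_j/8]$ and differ by at most $a\Delta_j/4$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is at most $a^2\Delta_j$. By the chain rule, the active periods contribute at most

$$
na^2\sum_{j=1}^k\Delta_j\pi_j \tag{9}
$$

to the divergence between the two samples.

We use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two laws of the sample have divergence at most $D$, and their values of $\psi$ differ by $2y$, then every estimator has mean squared error at least $y^2e^{-D}/4$ under one of them.

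### B.4 Proof of Theorem 2(b)

Choose $f$ with $a=\epsilon$ whose $(\epsilon,\delta)$-cap has measure at most $2/(n\epsilon^2)$. Let

$$
k=1+\lceil\delta^{-1}\log n\rceil,\qquad\theta_j=(1-\delta)^{k-j}\ \ (j\ge1),\qquad L=\lceil\log_2n\rceil.
$$

The reset law is $\nu$. In period 1, followers have outcome zero and move to $x^*$. Every later period is active or idle, and at least $L$ idle periods precede each active one. This fits within $T\ge C\delta^{-1}\log^2n$ periods. Both laws lie in $\mathcal P$, and $\psi=1/4\pm\epsilon/8$.

The state in an active period is an unaltered draw from $\nu$, unless the unit followed in all of the preceding $L$ periods. So $\pi_j\le2/(n\epsilon^2)+1/n$ for $j\ge2$. Also $\Delta_1\le1/n$. Hence (9) is at most $4$, and the two-point bound applies. ∎

## Appendix C: Proof of Theorem 3

In the three smooth rows, let $\beta=s$ for Hölder classes and $\beta=s-d/2$ for the Sobolev class. Let $q=\min(\beta,1)$ on the cube and $q=\min(\beta,2)$ on the torus. Then $\gamma=d/\beta$ and $\kappa=d/q$.

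### C.1 Upper Bound

Let $f\in\mathcal F$ satisfy $f\ge0$ and $\max f=f(x^*)=\epsilon$.

In the smooth rows, the standard interpolation inequality gives $\|f\|_{C^q}\le C\epsilon^{1-q/\beta}$. For the Sobolev class this uses the embedding of $\mathcal W^{s,2}$ in the Hölder–Zygmund space of order $\beta>1$. If $q>1$, we are on the torus and $\nabla f(x^*)=0$. In every smooth row, therefore,

$$
f(x)\ge\epsilon-C\epsilon^{1-q/\beta}\|x-x^*\|^q.
$$

Each $(\epsilon,\delta)$-cap thus contains a cell of a fixed grid with mesh of order $\epsilon^{1/\beta}\delta^{1/q}$.

For affine functions on the cube, $\|\nabla f\|\le C\epsilon$, so a mesh of order $\delta$ works. On the ball, each cap contains $\{x:\theta^\top x\ge1-2\delta\}$ for some unit vector $\theta$. It therefore contains $\{x:\theta'^\top x\ge1-\delta\}$ for some $\theta'$ in a fixed $\delta$-net of the sphere. That set has measure of order $\delta^{(d+1)/2}$.

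In every row, Theorem 2(a) applies with $v\asymp\epsilon^\gamma T^{-\kappa}$ and $N\le C(T/\epsilon)^C$. Take $\epsilon=r_{n,T}\ge n^{-1/2}$. Then $nv\asymp\epsilon^{-2}$ and $TN\le n^C$. The exponential term is at most $\epsilon$ once $\epsilon\le c/\sqrt{\log n}$, which proves the first claim.

If $T^\kappa\log n=o(n)$, fix $\epsilon$ instead. Then $nv/\log n\to\infty$, and the limiting risk is at most $C\epsilon$. Letting $\epsilon\to0$ proves the second claim. ∎

### C.2 Lower Bound

*Step 1: a function with small caps.* There is $a_0\in(0,1]$ such that, for each $a\in(0,a_0]$, some $f\in\mathcal F$ has $\min f=0$, $\max f=a$ and

$$
\nu\{f>(1-u)a\}\le Ca^\gamma u^\kappa,\qquad0<u\le1. \tag{10}
$$

In the affine rows, take $a(1-\sum_lx_l/d)$ on the cube and $a(1+x_1)/2$ on the ball.

In the smooth rows, take $f(x)=ag_0(x/h)$ with $h=(a/a_0)^{1/\beta}$. To define $g_0$, let $\chi$ be a smooth cutoff with values in $[0,1]$, supported in $\{\|x\|\le1/4\}$, with $\chi(0)=1$. Set $g_0=\chi\cdot(1-\sum_lx_l/d)$ on the cube when $q=1$, and $g_0=\chi\cdot(1-\|x\|^q)$ otherwise. The norm of $f$ is at most $Cah^{-\beta}=Ca_0$, so $f\in\mathcal F$ for small $a_0$. The set in (10) lies within distance $h(du)^{1/q}$ of the origin, which proves (10).

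*Step 2: the laws.* Let $f(x_0)=0$. Use the construction of Section B.3 with

$$
k=\lfloor(T-1)/3\rfloor\ge T/6,\qquad\theta_j=(j/k)^{\kappa+1}.
$$

The last $k$ periods are active. Implement (8) deterministically: move to the first point on a fixed path from $x_0$ to $x^*$ at which $g$ takes the required value. In particular, $x_0$ does not move.

To keep the density ratios bounded, we hide a binary type in the state. Hidden types of this kind were used by Foster et al. (2022), and Jia et al. (2024) used waiting periods to extend such arguments to trajectories.

Partition $\mathcal X$ into $N$ pairs of cells, each cell of measure $1/(2N)$. Let $G$ contain one cell from each pair, and call the states in $G$ *good*. The reset law is $\nu$ in periods $1,\dots,k$, and $(\nu+\delta_{x_0})/2$ afterwards. Put $y=a/32$. Followers behave as follows.

- In period 1, the outcome is zero and the next state is drawn from $\nu(\cdot\mid G)$.
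- Periods $2,\dots,k$ are idle.
- In period $k+1$, a follower in a good state moves to $x_0$ with a Bernoulli$(1/4\pm y)$ outcome. Any other follower does one of two things with equal probability. It moves to $x_0$ with a Bernoulli$(1/4\mp2y)$ outcome, or it moves to $x^*$ with a Bernoulli$(1/4)$ outcome.
- The next $T-2k-1\ge k$ periods are idle.

We have $Q_{k+2}(x_0)=1/4$ and $Q_{k+2}(x^*)=1/4\pm4y$. Both types therefore have the same value in period $k+1$, and $Q_t\equiv1/2\pm y$ for all $t\le k+1$. So Assumption 3 holds and $\psi=1/2\pm y$. The resets give $P_t\ge\nu/4$.

Under the regime, the state has law $\nu(\cdot\mid G)$ in periods $2,\dots,k+1$, and equals $x_0$ afterwards. Hence $dP_t^*/dP_t\le4$ and $W_t\le8$. Since $Q_1$ is constant, Lemma 1(b) gives

$$
\sigma_{\rm eff}^2\le8\sum_tP_t^*(\sigma_t^2)\le8\,\mathbb E\phi(Q_1)\le16.
$$

All these laws belong to $\mathcal P_{\rm trial}$.

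*Step 3: averaging over $G$.* Choose the good cell of each pair by an independent fair coin. Up to period $k+1$, the sample makes at most $nT$ fresh draws of a state. Each falls in a uniformly chosen pair, whatever $G$ is. Except with probability $(nT)^2/N$, these pairs are distinct. The experiment can then be coupled with one in which every draw has its own coin.

As $N\to\infty$, each of the two mixtures therefore converges in total variation to the law of $n$ independent units, described as follows. The draw made in period 1 has law $\nu$. In period $k+1$, a unit that has never been reset is good. Any other unit is good with probability $1/2$, independently of its observed past. The loss is bounded, so it suffices to apply the two-point bound to these two limits.

*Step 4: the divergence.* Consider period $k+1$. A follower that was reset earlier moves to $x_0$ with probability $3/4$. It does so with outcome one with probability

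$$
\tfrac12(\tfrac14\pm y)+\tfrac14(\tfrac14\mp2y)=\tfrac3{16}.
$$

Its law is therefore the same under both signs. A unit avoids all earlier resets with probability $2^{-k}$. This period thus contributes at most $Cna^22^{-k}$ to the divergence.

Next consider active period $j$. Except with probability $2^{-k}$, a unit has been reset after period $k+1$. Suppose exactly $l$ periods of following separate its last reset from the current period. This has probability at most $2^{-l}$. Let $x$ be the state drawn at that reset. By the deterministic form of (8), the current state can satisfy $g>\theta_{j-1}/\theta_j$ only if

$$
g(x)>\Big(\frac{j-1}{j+l}\Big)^{\kappa+1}\ge\max\Big\{0,\ 1-\frac{(\kappa+1)(l+1)}j\Big\}.
$$

This excludes $x=x_0$. By (10),

$$
\pi_j\le2^{-k}+Ca^\gamma j^{-\kappa}\sum_{l\ge0}2^{-l}(l+1)^\kappa\le2^{-k}+Ca^\gamma j^{-\kappa}.
$$

Since $\Delta_j\le(\kappa+1)j^\kappa/k^{\kappa+1}$, the bound (9) shows that the total divergence is at most

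$$
Cna^2\big(a^\gamma T^{-\kappa}+2^{-T/3}\big).
$$

Take $a=a_0\min(1,r_{n,T})$. The first term is then bounded. The second is bounded if $T\ge3\log_2n$. When $\gamma=0$ it is bounded for every $T\ge4$, because $2^{-T/3}\le CT^{-\kappa}$. The two-point bound gives a risk of at least $ca$. ∎
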